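\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Cb}{\boldsymbol{C}}

\title{\bf An elementary convergence proof for the convex computation of
extremal invariant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Korda, Henrion and
Mezi\'c that the moment hierarchy for extremal invariant measures of a
polynomial dynamical system converges. An explicit formula, built from $2n+1$
quadratic polynomials in the $n$ state variables, turns a feasible point of a
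relaxation into a probability measure with nearly the same low-order moments.
For optimal points, every weak limit of these measures is an optimal invariant
measure. The only results used without proof are the Weierstrass approximation
theorem and the weak compactness of probability measures on a cube. In
particular, Putinar's solution of the moment problem is not assumed; it follows
as a special case. As a byproduct we obtain nonnegative atomic approximations of
the invariant measure.
\end{abstract}

\section{Introduction}
We present an elementary proof of the main theorem of Korda, Henrion and
Mezi\'c~\cite[Theorem~2]{khm}. These authors select an invariant measure of a
polynomial map by minimizing a functional of its moments, and they relax this
problem to a hierarchy of finite-dimensional convex programs in the manner of
Lasserre~\cite{lasserre2001}. Their theorem asserts that the optimal values
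converge and that the minimizers converge, along a subsequence, to the moments of
an optimal invariant measure.

The difficulty is that a feasible point of a relaxation need not be the moment
vector of any measure. The proof in~\cite{khm}, like those
in~\cite{lasserreBook,tacchi}, bounds the entries of the feasible points,
extracts a limiting sequence, and then calls on Putinar's
theorem~\cite{putinar} to produce a measure. Most of the work lies in that last
citation. The work cannot be avoided, because the convergence theorem contains
the moment form of Putinar's theorem (Remark~\ref{rem:putinar}).

Here the measure is produced \emph{before} the limit is taken. We write down
quadratic polynomials that sum to one and whose products are visibly nonnegative
under the Riesz functional of a feasible point. The values of the functional on
these products are therefore the joint probabilities of finitely many random
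vectors. The average of these vectors has almost the required moments, as one
sees by counting repeated indices. A single weak limit then finishes the proof,
as in the Krylov--Bogolyubov argument.

This should be compared with the original argument completed by one of the known
proofs of Putinar's theorem. The operator-theoretic
proof~\cite{schmudgen,putinar} builds a Hilbert space, bounds the multiplication
operators on it, and applies the spectral theorem for commuting self-adjoint
operators. The proofs by convexity identify extreme positive functionals with
point evaluations and apply the Krein--Milman theorem~\cite{bcr,bss}; the recent
note~\cite{atanasiu} also relies on an abstract representation theorem. The most
elementary proof known to us is that of Schweighofer~\cite{schweighofer},
simplified by Averkov~\cite{averkov}. It modifies a polynomial that is positive
on the constraint set until it is positive on an enclosing simplex, applies
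P\'olya's theorem, and converts the outcome into a sum-of-squares certificate. A
measure is then obtained by duality, from the Weierstrass and Riesz theorems. The
proof below needs no spectral theory, no extreme points, and no theorem on
certificates of positivity. It also needs no separate argument to bound the
moments. All of this is replaced by Lemma~\ref{lem:round}, a computation with
finite sums.

The ideas behind the lemma have a long history. Applying a functional to
Bernstein polynomials to obtain atomic measures is the classical solution of the
Hausdorff moment problem~\cite{hausdorff,hs}. The count of repeated indices is
the one behind the finite de Finetti theorem of Diaconis and Freedman~\cite{df}.
Reduction to exchangeable random variables through a partition of unity is
familiar in quantum information~\cite{cfs}, and de Finetti arguments have been
applied to hierarchies on the sphere~\cite{dw} and on convex state
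spaces~\cite{plavala}. From~\cite{schweighofer} we take the observation that
products cause no trouble when only the ball constraint is involved. The way we
locate the support of the limit is standard; see, e.g.,~\cite{lasserre2011}. Our
contribution is the quadratic partition of unity~(\ref{eq:weights}), which lets
Hausdorff's construction act directly on the semidefinite constraints, and the
resulting proof. We make no claim about the rate of convergence of the optimal
values; for quantitative versions of Putinar's theorem, see~\cite{baldi} and the
announcement~\cite{optimal}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:hierarchy}
contains the whole proof. Section~\ref{sec:reconst} records the atomic
approximations, and Section~\ref{sec:ext} covers the other kinds of dynamics
treated in~\cite{khm}.

\section{Problem statement}\label{sec:problem}
Let $T:\Rb^n\to\Rb^n$ be a polynomial map and let
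\[
\X=\{x\in\Rb^n : g_i(x)\ge0,\ i=1,\dots,n_g\}
\]
be a compact set defined by polynomials $g_i$. We put $g_0=1$. A Borel measure
$\mu$ is \emph{invariant} for the system $x^+=T(x)$ if
$\mu(T^{-1}(A))=\mu(A)$ for every Borel set $A\subset\Rb^n$.

Write $\Rb^\infty$ for the space of real sequences
$\y=(\y_\alpha)_{\alpha\in\Nb^n}$ with the topology of pointwise convergence.
Given $F:\Rb^\infty\to\Rb\cup\{+\infty\}$, the problem is
\begin{equation}\label{opt:inf}
\begin{array}{rl}
p^\star=\inf & F(\y)\\[1mm]
\mathrm{s.t.} & \y_\alpha=\int x^\alpha\,d\mu,\quad \alpha\in\Nb^n,\\[1mm]
& \mu \text{ is an invariant probability measure with } \mu(\X)=1.
\end{array}
\end{equation}
Convexity of $F$ matters for computation but plays no role in the proof.

We use two textbook facts.
\begin{itemize}
\item \emph{Weierstrass.} On a compact subset of $\Rb^n$, every continuous
function is a uniform limit of polynomials.
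\item \emph{Weak compactness (Helly).} Every sequence $(\nu_k)$ of Borel
probability measures on a compact cube has a subsequence converging weakly to a
probability measure $\mu$ on that cube. That is,
$\int f\,d\nu_k\to\int f\,d\mu$ along the subsequence for every continuous $f$.
\end{itemize}

\section{Moment hierarchy}\label{sec:hierarchy}
We first recall the relaxations of~\cite{khm}, then attach a measure to their
feasible points, and finally pass to the limit.

\subsection{Finite-dimensional relaxations}
The Riesz functional of $\y\in\Rb^\infty$ is the linear map
$\ell_{\y}:\Rb[x]\to\Rb$ with $\ell_{\y}(x^\alpha)=\y_\alpha$. With
$d_k=k\max\{1,\deg T\}$, the relaxation of order $k$ is
\begin{equation}\label{opt:relax}
\begin{array}{rll}
\min\limits_{\y\in\Rb^\infty} & F(\y)\\[1mm]
\mathrm{s.t.} & \y_0=1,\\[1mm]
& \ell_{\y}(f\circ T-f)=0 & \text{whenever } \deg f\le k,\\[1mm]
& \ell_{\y}(g_if^2)\ge0 & \text{whenever } \deg(g_if^2)\le d_k,\quad
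i=0,\dots,n_g,
\end{array}
\end{equation}
where $f$ ranges over $\Rb[x]$. The last line says exactly that the moment and
localizing matrices of degree $d_k$ are positive semidefinite. Every sequence
feasible in~(\ref{opt:inf}) is feasible in~(\ref{opt:relax}).

Only the entries with $|\alpha|\le d_k$ are constrained. If $F$ depends on
finitely many entries and $k$ is large, then~(\ref{opt:relax}) is the
finite-dimensional program of~\cite{khm}, whose solutions we extend by zeros.
Working in $\Rb^\infty$ allows for other objectives as well.

The description of $\X$ is required to satisfy the same condition as
in~\cite{khm}.

\begin{assumption}[Archimedean condition]\label{as:arch}
For some $r\in\Rb$ and finitely many polynomials $p_{i,j}$,
\begin{equation}\label{eq:arch}
b:=r^2-x^\top x=\sum_{i=0}^{n_g}\sum_j g_i\,p_{i,j}^2 .
\end{equation}
\end{assumption}

Adding $1$ to both sides if necessary, we take $r>0$. We set
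\[
R=\frac{(n+1)r}{2},\qquad \Cb=[-R,R]^n .
\]

\subsection{Approximation by atomic measures}
The following lemma involves neither the dynamics nor the set $\X$.

\begin{lemma}\label{lem:round}
Let $m\ge1$ and $\y_0=1$. Suppose that $\ell_{\y}$ is nonnegative on all
polynomials of degree at most $2m$ of the form $q^2$ or $bq^2$, $q\in\Rb[x]$.
Then there is a finitely supported probability measure $\nu$ on $\Cb$ such that
\begin{equation}\label{eq:error}
\Big|\,\y_\alpha-\int x^\alpha\,d\nu\,\Big|\le\frac{|\alpha|^2R^{|\alpha|}}{m}
\qquad\text{for all }|\alpha|\le m .
\end{equation}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis. To the points of
$V=\{0,\pm Re_1,\dots,\pm Re_n\}$ attach the polynomials
\begin{equation}\label{eq:weights}
\lambda_0=\frac{2b}{4rR},\qquad
\lambda_{\pm Re_j}=\frac{(r\pm x_j)^2}{4rR}.
\end{equation}
The sum of $(r+x_j)^2$ and $(r-x_j)^2$ is $2r^2+2x_j^2$, their difference is
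$4rx_j$, and $4rR=2(n+1)r^2$. Hence
\begin{equation}\label{eq:unity}
\sum_{v\in V}\lambda_v=1,\qquad
\sum_{v\in V}v_j\lambda_v=x_j\quad(j=1,\dots,n).
\end{equation}
A product of $m$ of the $\lambda_v$ has degree $2m$ and is of the form $q^2$ or
$bq^2$, according as $\lambda_0$ occurs an even or an odd number of times. So the
numbers
\begin{equation}\label{eq:law}
\mathbb{P}(\xi^1=v^1,\dots,\xi^m=v^m):=
\ell_{\y}(\lambda_{v^1}\cdots\lambda_{v^m}),\qquad v^1,\dots,v^m\in V,
\end{equation}
are nonnegative, and by~(\ref{eq:unity}) they sum to $\ell_{\y}(1)=1$. They
define random vectors $\xi^1,\dots,\xi^m$ in $V$, in general dependent. Let $\nu$
be the law of their average $(\xi^1+\dots+\xi^m)/m\in\Cb$.

Write $x^\alpha=x_{j_1}\cdots x_{j_s}$ with $s=|\alpha|\le m$. Expanding the
product of averages gives
\[
\int x^\alpha\,d\nu=\frac1{m^s}\sum_{t\in\{1,\dots,m\}^s}c_t,
\qquad c_t:=\mathbb{E}\big[\xi^{t_1}_{j_1}\cdots\xi^{t_s}_{j_s}\big],
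\qquad |c_t|\le R^s .
\]
If $t_1,\dots,t_s$ are distinct, the sum defining $c_t$ factors inside
$\ell_{\y}$, and~(\ref{eq:unity}) yields
\[
c_t=\ell_{\y}\bigg(\Big(\sum_v v_{j_1}\lambda_v\Big)\cdots
\Big(\sum_v v_{j_s}\lambda_v\Big)\Big(\sum_v\lambda_v\Big)^{m-s}\bigg)
=\y_\alpha .
\]
Such a $t$ exists because $s\le m$, so $|\y_\alpha|\le R^s$. The tuples with a
repeated entry make up a fraction at most $\binom s2/m$ of all tuples, and for
each of them $|c_t-\y_\alpha|\le2R^s$. This proves~(\ref{eq:error}).
\end{proof}

For $n=1$ the polynomials~(\ref{eq:weights}) are the quadratic Bernstein basis of
$[-r,r]$, and $\nu$ is Hausdorff's measure of order $2m$.

\subsection{Convergence of the relaxations}
We can now prove the theorem.

\begin{theorem}[{Korda, Henrion, Mezi\'c \cite[Theorem 2]{khm}}]\label{thm:conv}
Let Assumption~\ref{as:arch} hold, let $F$ be lower semicontinuous on
$\Rb^\infty$, and for all sufficiently large $k$ let $\y^k$ be a minimizer
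of~(\ref{opt:relax}). Then:
\begin{enumerate}
\item $F(\y^k)\to p^\star$ as $k\to\infty$.
\item A subsequence of $(\y^k)$ converges pointwise to the moment sequence of an
invariant measure that is optimal in~(\ref{opt:inf}).
\item If~(\ref{opt:inf}) has only one optimal measure, the whole sequence
$(\y^k)$ converges pointwise to its moment sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Limit.} Let $D$ be the largest degree of a term $g_ip_{i,j}^2$
in~(\ref{eq:arch}) and put $m_k=\lfloor(d_k-D)/2\rfloor$, so that
$m_k\to\infty$. If $\deg q^2\le2m_k$, then $q^2$ and all terms of
$bq^2=\sum_{i,j}g_i(p_{i,j}q)^2$ have degree at most $d_k$. Hence, for large $k$,
Lemma~\ref{lem:round} applies to $\y^k$ with $m=m_k$ and gives a probability
measure $\nu_k$ on $\Cb$.

Start from any subsequence, and pass to a further one along which $\nu_k$
converges weakly to a probability measure $\mu$ on $\Cb$. By~(\ref{eq:error}),
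along it $\y^k$ converges pointwise to the moment sequence $\y^\star$ of $\mu$.

\emph{Feasibility.} Each constraint in~(\ref{opt:relax}) involves finitely many
entries and is imposed for all large $k$. Therefore
\begin{equation}\label{eq:limit}
\int f\circ T\,d\mu=\int f\,d\mu,\qquad
\int g_if^2\,d\mu\ge0\quad(i=1,\dots,n_g)
\end{equation}
for every polynomial $f$. By the Weierstrass theorem on the compact set
$\Cb\cup T(\Cb)$, the same holds for every continuous $f:\Rb^n\to\Rb$. The first
relation then says that $\mu$ is invariant. The second, with $f=\min\{g_i,0\}$,
reads $\int_{\{g_i<0\}}g_i^3\,d\mu\ge0$, which forces $\mu(\{g_i<0\})=0$. Thus
$\mu(\X)=1$, and $\mu$ is feasible in~(\ref{opt:inf}).

\emph{Optimality.} Since~(\ref{opt:relax}) relaxes~(\ref{opt:inf}), we have
$F(\y^k)\le p^\star$. Along our subsequence, lower semicontinuity gives
\[
p^\star\le F(\y^\star)\le\liminf F(\y^k)\le\limsup F(\y^k)\le p^\star .
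\]
So every subsequence has a further subsequence along which $F(\y^k)\to p^\star$
and $\y^k$ tends to the moment sequence of an optimal measure. All three
assertions follow.
\end{proof}

\begin{remark}[Putinar's theorem]\label{rem:putinar}
Under Assumption~\ref{as:arch}, suppose that $\y_0=1$ and
$\ell_{\y}(g_if^2)\ge0$ for all $i$ and all polynomials $f$. Apply
Theorem~\ref{thm:conv} with $T$ the identity, $F=0$ and $\y^k=\y$. It follows
that $\y$ is the moment sequence of a probability measure on $\X$. This is the
normalized form of the result of~\cite{putinar} on which the original proof
rests.
\end{remark}

\begin{remark}[Non-existence]
We assumed neither $T(\X)\subset\X$ nor feasibility of~(\ref{opt:inf}). The
feasible sets of~(\ref{opt:relax}) decrease with $k$. So, under
Assumption~\ref{as:arch}, the case $F=0$ shows that $\X$ carries no invariant
probability measure if and only if some relaxation is infeasible.
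\end{remark}

\section{Reconstruction of the measure}\label{sec:reconst}
The measures $\nu_k$ used in the proof are given in terms of $\y^k$ by the linear
formula~(\ref{eq:law}), and they approximate the invariant measure itself.

\begin{theorem}
In the setting of Theorem~\ref{thm:conv}, suppose that~(\ref{opt:inf}) has a
unique optimal measure $\mu^\star$. Then $\nu_k$ converges weakly to $\mu^\star$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:conv} shows that every subsequence of $(\nu_k)$ has
a further subsequence converging weakly to an optimal measure, which must be
$\mu^\star$.
\end{proof}

In contrast with the signed polynomial densities of~\cite[Section~4.2]{khm},
these approximations are nonnegative and do not require $\X$ to have interior
points. Their atoms lie in $\Cb$ but may lie outside $\X$.

\section{Continuous time, Markov processes and eigenmeasures}\label{sec:ext}
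The dynamics entered the proof only through constraints $\ell_{\y}(h)=0$, each
imposed for all large $k$, which become $\int h\,d\mu=0$ in the limit. Under
Assumption~\ref{as:arch}, the proof therefore also covers the variants
in~\cite[Sections~6--8]{khm}, as follows.

\paragraph{Continuous time}
Here $h=\mathcal{A}f$, where $f$ is a polynomial and $\mathcal{A}$ is the
generator of an ordinary or stochastic differential equation with polynomial
coefficients. Polynomials are dense in $C^1(\Cb)$ and in $C^2(\Cb)$. Hence
$\int\mathcal{A}f\,d\mu=0$ for all $f$ of class $C^1$ or $C^2$, respectively,
which is the invariance condition used in~\cite{khm}.

\paragraph{Markov chains}
Let $x^+=T(x,w)$ with $T$ polynomial and with noise $w$ having finite moments of
all orders. Here $h(x)=\mathbb{E}_w f(T(x,w))-f(x)$. If $x$ has law $\mu$ and is
independent of $w$, the law $\mu^+$ of $T(x,w)$ thus has the same moments as
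$\mu$. The bounds $\int x_j^{2s}\,d\mu^+\le R^{2s}$, $s\in\Nb$, force
$\mu^+(\Cb)=1$, and the Weierstrass theorem gives $\mu^+=\mu$.

\paragraph{Eigenmeasures}
The program for eigenmeasures of the Perron--Frobenius operator has four
sequences, coupled by linear constraints, whose masses are nonnegative and sum to
one. Lemma~\ref{lem:round} holds for $0\le\y_0\le1$ with the same proof, the
weights~(\ref{eq:law}) and the measure $\nu$ now having total mass $\y_0$. One
applies it to each of the four sequences and takes a common weakly convergent
subsequence.

\section{Conclusion}
Convergence of the moment hierarchy for invariant measures follows from the two
identities~(\ref{eq:unity}), a count of repeated indices and one weak limit. The
measures constructed along the way match each fixed moment of the relaxed
solution up to an error $O(1/k)$. We have not examined how well they perform
numerically.

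\end{document}
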